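# Complete Feedback Motion Planning for Integrator Chains using a Bounded Number of CLF-CBF Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many quadratic programs based on control Lyapunov functions (CLFs) and control barrier functions (CBFs) are needed to solve a motion planning problem. We consider a chain of integrators of any order, with unconstrained input, whose position must remain in a bounded open subset of $\mathbb R^n$ described by $M$ polynomials of degree at most $d$. We show that every compact set of initial states whose positions are connected to the goal can be steered there safely by switching among $(2Md)^{O(n^2)}$ programs, each with a quadratic CLF. This bound is independent of the clearance, the coefficients of the obstacles, the order of the system and the initial set, although the gains are not. For single integrators with rational data, the controller can be computed in singly exponential time. Also for single integrators, we prove that exponential dependence on $n$ is necessary, and that no clearance-independent bound exists for plans certified on sublevel sets of polynomial CLFs of bounded degree.

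## I. Introduction

A motion planner must decide whether a robot can reach a goal among obstacles and, if so, supply a controller that takes it there. A common building block is the quadratic program (QP) that enforces the decrease of a CLF together with one CBF inequality per constraint [2], [3]. One program is rarely enough, because the two requirements conflict in the presence of obstacles, and relaxing the conflict creates undesired equilibria [4]. Planners therefore chain several programs. This raises a basic question. Can simple CLFs solve every feasible problem with a number of programs that stays bounded as the environment becomes narrower and more curved?

### Literature Review

Our starting point is the work of Mestres, Nieto-Granda and Cortés [1]. They call a sequence of waypoints a CLF-CBF compatible path if, for each waypoint, the QP is feasible on the safe part of a CLF sublevel set that contains the previous waypoint. Their completeness result assumes that such a path exists and does not bound its length. Finite-sample guarantees for geometric roadmaps depend on the clearance [5]. Hybrid CLF-CBF controllers with global convergence are available for a convex polytopic obstacle [6], and extend to higher-order systems by safe backstepping [7].

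The composition of local controllers goes back to guarded compliant motions [8], and underlies funnel methods [9], [10] and patchy feedbacks [11]. We borrow from these works the termination of a motion at a guard and the ordering of controllers by priority. Beacon routing counts attracting points for a robot that slides along walls, in polygonal and polyhedral domains [12], [13].

Exact planning in semialgebraic sets has singly exponential complexity, by the roadmap method of Canny [14], [15]. Parametrized versions cover the whole set with families of paths [16]. The outputs are algebraic curves, which still have to be tracked. Canny and Lin [17] combine critical slices with a potential field. Lindemann and LaValle [18] obtain feedback plans from a cylindrical algebraic decomposition, whose worst-case size is doubly exponential. Our construction uses Canny's recursion on slices, but replaces the curves with the closed-loop flows of QPs. We are not aware of an earlier clearance-independent bound on the number of CLF-CBF programs for general semialgebraic obstacles.

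### Statement of Contributions

We consider integrator chains with unconstrained input, and a bounded open free space of positions in $\mathbb R^n$ described by $M$ polynomials of degree at most $d$. We keep the minimum-norm QP used in [1] and change the set on which it is certified. Each program runs until the position reaches a hyperplane, and the center of its CLF need not be reached or be safe. Our contributions are:

(i) We prove that $2^{n+2}(Md^2)^{n(n+2)}$ programs with quadratic CLFs suffice for any compact set of initial states whose positions are connected to the goal (Theorem VI.1). The obstacles may be nonconvex, nonsmooth and overlapping. The barriers are the given polynomials, tightened by arbitrarily small margins.

(ii) For single integrators with rational data, we compute the controller in time singly exponential in $n$ and polynomial in the bit size (Proposition VI.2).

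(iii) For single integrators, we show that the change of certificate is necessary. Compatible paths in the sense of [1], with polynomial CLFs of any fixed degree, can need unboundedly many waypoints when $n$, $M$ and $d$ are fixed (Theorem VII.1).

(iv) For single integrators and even $n\ge4$, we give environments of arbitrarily large degree $d$ that require at least $4(d/84)^{n/2-1}/(9n^2)$ programs with quadratic CLFs (Theorem VII.2).

### Notation

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\mathcal B(y,\rho)$ for a closed ball, and $e_n$ for the last coordinate vector. Components are connected components. Semialgebraic sets have finitely many components, each relatively open and closed.

## II. Preliminaries

### A. Control Lyapunov and Control Barrier Functions

Consider the chain of integrators of order $r\ge1$,

$$\dot\xi_k=\xi_{k+1},\qquad k\in[r],\tag{1}$$

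with position $x=\xi_1\in\mathbb R^n$ and input $u=\xi_{r+1}\in\mathbb R^n$. Let $z_k=(\xi_1,\dots,\xi_k)$, so that $z_r$ is the state. If $\psi$ is a function of $z_k$, its derivative $\dot\psi$ along (1) is a function of $(z_k,\xi_{k+1})$.

**Definition II.1** *(Quadratic CLF):* A positive definite quadratic form $V$ in $z_k-(q,0,\dots,0)$ is a *quadratic CLF* of order $k$ with center $q$ if $\dot V(z_k,0)<0$ whenever $\nabla_{\xi_k}V(z_k)=0$ and $V(z_k)>0$.

By Finsler's lemma, this holds if and only if $\dot V(z_k,-\kappa\nabla_{\xi_k}V)$ is negative definite for all large $\kappa$.

Given barriers $h_i(x)$ and gains $a_1,\dots,a_r>0$, the high-order CBF construction [3] sets

$$\phi_i^0=h_i,\qquad \phi_i^k=\dot\phi_i^{k-1}+a_k\phi_i^{k-1},\quad k\in[r].$$

For $k\ge1$, the function $\phi_i^k$ is affine in $\xi_{k+1}$ with coefficient $\nabla h_i(x)$. For a quadratic CLF $V$ of order $r$ and $\omega>0$, the CLF-CBF program is

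$$\min_{u}\ \tfrac12\|u\|^2\quad\text{s.t.}\quad \dot V\le-\omega V,\qquad \phi_i^r\ge0\ \ \forall i.\tag{2}$$

Its minimizer is continuous on the open set where (2) is strictly feasible [19], so closed-loop solutions exist there. They need not be unique, and our statements hold for all of them. If $\phi_i^k>0$ initially for all $k<r$, then backward induction on $k$ gives

$$V(t)\le e^{-\omega t}V(0),\qquad \phi_i^k(t)\ge e^{-a_{k+1}t}\phi_i^k(0),\quad 0\le k<r.\tag{3}$$

### B. Regular Families of Polynomials

Let $h_1,\dots,h_M$ be polynomials on $\mathbb R^n$ of degree at most $d\ge1$, and set

$$\Lambda=Md^2,\qquad \mathcal C=\{h_i\ge0\ \forall i\},\qquad \mathcal C^+=\{h_i>0\ \forall i\}.$$

An index $i$ is *active* at $x$ if $h_i(x)=0$. The family is *regular* if the active gradients are linearly independent at every point of $\mathbb R^n$. In that case $\mathcal C$ is locally diffeomorphic to an orthant. Hence, for each component $A$ of $\mathcal C$, the set $A^+=A\cap\mathcal C^+$ is open, connected and dense in $A$.

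Given $e\ne0$, a point $x\in\mathbb R^n$ is *critical* if $e$ lies in the span of the active gradients at $x$. Its *critical value* is $e^Tx$. The next facts are standard, and we include the proof to fix the constants.

**Lemma II.2** *(Generic Margins and Directions):*

(i) For almost every $\mu\in\mathbb R^M$, the family $\{h_i-\mu_i\}$ is regular.

(ii) For a regular family and almost every $e$, there are at most $\Lambda^n$ critical points, and their critical values are distinct.

(iii) For a regular family with $\mathcal C$ compact, $\mathcal C$ has at most $\Lambda^n$ components.

(iv) For a regular family with $\{h_1\ge0\}$ compact, the set $J(x)=\{i:h_i(x)>0\}$ takes at most $(2\Lambda)^n$ values on $\{h_1>0\}$.

*Proof:* For (i), apply Sard's theorem to $(h_i)_{i\in J}$ for each $J\subset[M]$.

For (ii), consider the at most $M^n$ sets $J$ with $1\le|J|\le n$. Each $X_J=\{h_i=0\ \forall i\in J\}$ is a manifold. Define

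$$\Phi_J:X_J\times\mathbb R^J\to\mathbb R^n,\qquad \Phi_J(x,\lambda)=\sum_{i\in J}\lambda_i\nabla h_i(x).$$

Almost every $e$ is a regular value of all these maps. The points of $\Phi_J^{-1}(e)$ are then nonsingular solutions of a square system of $n+|J|$ equations of degree at most $d$. By Bézout's theorem there are at most $d^{2n}$ of them, which gives the count.

The regular points of the maps $\Phi_J$ are covered by countably many local inverses $e\mapsto(x(e),\lambda(e))$. Since $e$ is normal to $X_J$ at $x(e)$, the gradient of $e^Tx(e)$ is $x(e)$. For two such branches, $e^T(x(e)-\tilde x(e))$ therefore has nonzero gradient wherever $x(e)\ne\tilde x(e)$. Its zeros in that region form a null set, which proves (ii).

For (iii), which is trivial when $n=0$, a minimizer of $e^Tx$ on each component is a critical point.

For (iv), let $J=J(x)$ contain $1$. Minimize the same linear function on the nonempty compact set where $h_i\ge0$ for $i\in J$ and $h_i\le0$ for $i\notin J$. The minimizer is critical, and it determines $J$ except at its at most $n$ active indices. ∎

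## III. Problem Statement

As in [1], each obstacle is described by a maximum of functions, which we take to be polynomials. Given nonempty index sets $I_1,\dots,I_L\subset[M]$, the free space is

$$\mathcal F=\Big\{x\in\mathbb R^n:\ \max_{i\in I_l}h_i(x)>0\quad\forall l\in[L]\Big\}.$$

We assume that $I_1=\{1\}$ and that the workspace $\{h_1\ge0\}$ is compact. We do not assume regularity. The goal is a point $x_{\rm goal}\in\mathcal F$.

**Definition III.1** *(Switched CLF-CBF Controller):* A *switched CLF-CBF controller* consists of margins $\mu_i>0$ and modes $0,\dots,N-1$ such that:

- each mode is a program (2) with its own quadratic CLF, its own gains, and a subset of the barriers $h_i-\mu_i$;
- each mode $j\ge1$ runs until an affine function $\ell_j(x)$, its *guard*, vanishes, and is then replaced by a mode of smaller index, while mode $0$ runs forever;
- the first mode is selected from the initial position, and each later mode from the current mode and position.

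The controller *solves the problem* from a set of states $\mathcal K$ if, along every solution starting in $\mathcal K$, the program in use is feasible, the position stays in $\mathcal F$, mode $0$ is reached in finite time, and the state converges to $(x_{\rm goal},0,\dots,0)$.

A necessary condition is that all positions of $\mathcal K$ lie in the component of $\mathcal F$ containing $x_{\rm goal}$. Our aim is to show that, for compact $\mathcal K$, this condition is sufficient, with $N$ bounded in terms of $n$, $M$ and $d$ alone.

## IV. Compatibility on Guarded Regions

In this section and the next, the family $\{h_i\}$ is regular and $\mathcal C$ is compact. We first introduce a certificate that involves only positions. We then show that it yields feasible programs for chains of every order.

### A. Guarded Regions and Cascades

A vector $v$ is a *descent direction* of a function $V$ at $x\in\mathcal C$ if

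$$\nabla V(x)^Tv<0,\qquad \nabla h_i(x)^Tv>0\quad\text{for all active } i.$$

We then call $x$ a *descent point* of $V$. By Gordan's theorem and regularity, this means that $\nabla V(x)$ is not a nonnegative combination of the active gradients. This is the boundary case of the multiplier test in [1, Proposition IV.1]. A descent direction remains one at nearby points of $\mathcal C$ and under small changes of $\nabla V$.

**Definition IV.1** *(Guarded Region):* A *guarded region* is a triple $(V,\ell,\Gamma)$, where $V$ is a convex polynomial of degree at most two, $\ell$ is affine, $\Gamma$ is a union of components of

$$Z=\mathcal C\cap\{V\le0\}\cap\{\ell\ge0\},$$

and every point of $\Gamma$ is a descent point of $V$. Its *entry* and *exit sets* are

$$\Gamma^{\rm in}=\Gamma\cap\{V<0,\ \ell>0\},\qquad \Gamma^{\rm out}=\Gamma\cap\{\ell=0\}.$$

The entry set is open in $\mathcal C$, and the exit set is compact.

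**Definition IV.2** *(Cascade):* Let $T$ be open in $\mathcal C$. A list of guarded regions $(V_j,\ell_j,\Gamma_j)$, $j\in[N]$, is a *cascade to $T$* if

$$\Gamma_j^{\rm out}\subset T\cup\bigcup_{i<j}\Gamma_i^{\rm in}\qquad\forall j\in[N].$$

It *covers* every subset of $T\cup\bigcup_j\Gamma_j^{\rm in}$.

If we append to a cascade to $T$ a second cascade whose target is already covered, the result is again a cascade to $T$.

### B. Compatibility for Arbitrary Relative Degree

Safe backstepping [7] builds a safe virtual controller into the CLF, which in general makes it nonquadratic. We instead backstep along a linear virtual controller that ignores the obstacles. The key point is that, for a high gain, its projection onto the barrier constraints still decreases the CLF.

**Lemma IV.3** *(Realization of a Guarded Region):* Let $(V,\ell,\Gamma)$ be a guarded region with $V$ strongly convex. Let $\mathcal K$ be a nonempty compact set of states with positions in $\Gamma^{\rm in}\cap\mathcal C^+$. Then there is a program (2) under which every solution from $\mathcal K$ reaches $\{\ell=0\}$ in finite time. Until then, the program is strictly feasible and the position lies in $\Gamma\cap\mathcal C^+$. The arrival states lie in a compact set with positions in $\Gamma^{\rm out}\cap\mathcal C^+$.

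*Proof:* Write $V=V^1-c$, where $V^1$ is a positive definite quadratic form in $x-q$. Here $c>0$ because $\Gamma^{\rm in}\ne\emptyset$. For $k=1,\dots,r$, we construct $V^k$ and $a_1,\dots,a_{k-1}$ such that, with

$$\Gamma^k=\{z_k:\ x\in\Gamma,\ V^k\le c,\ \phi_i^l\ge0\ \ \forall i,\ \forall l<k\},$$

the following hold:

- (a) $V^k\ge V^1$ is a quadratic CLF of order $k$ with center $q$;
- (b) on $\mathcal K$, we have $V^k<c$ and $\phi_i^l>0$ for all $i$ and all $l<k$;
- (c) at each point of $\Gamma^k$, some $\xi_{k+1}$ gives $\dot V^k<0$, and $\dot\phi_i^{k-1}>0$ for all $i$ with $\phi_i^{k-1}=0$.

These hold for $k=1$ by hypothesis. Suppose they hold for $k$, and note that $\Gamma^k$ is compact.

*Choice of $a_k$.* Near any point of $\Gamma^k$, the vector in (c) satisfies the same strict inequalities, and the remaining $\phi_i^{k-1}$ are bounded away from zero. Taking a finite subcover, we obtain $\nu,R>0$ with the following property. For all large $a_k$, each $z\in\Gamma^k$ has a vector $\hat w(z)$ with

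$$\|\hat w\|\le R,\qquad \dot V^k(z,\hat w)\le-\nu,\qquad \phi_i^k(z,\hat w)\ge\nu\quad\forall i.\tag{4}$$

Fix such an $a_k$. If $k<r$, use (b) to take it so large that also $\phi_i^k>0$ on $\mathcal K$.

*Choice of $V^{k+1}$ when $k<r$.* Let $b(z)=\nabla_{\xi_k}V^k(z)$, so that $\dot V^k(z,w)=\dot V^k(z,0)+b^Tw$. Fix $\kappa\ge R^2/\nu$ such that $\dot V^k(z,-\kappa b)$ is negative definite. For $z\in\Gamma^k$, let $\pi(z)$ minimize $\|w+\kappa b\|^2$ over the polyhedron

$$P(z)=\{w:\ \phi_i^k(z,w)\ge0\ \ \forall i\}.$$

Comparison with $\hat w\in P(z)$ shows that $\pi$ is bounded on $\Gamma^k$, and that $2\kappa b^T\pi\le2\kappa b^T\hat w+R^2$. Hence

$$\dot V^k(z,\pi(z))\le-\nu/2.\tag{5}$$

For $\varepsilon>0$, define

$$V^{k+1}(z,w)=V^k(z)+\varepsilon\|w+\kappa b(z)\|^2.$$

Its derivative is

$$\dot V^{k+1}=\dot V^k(z,w)+2\varepsilon(w+\kappa b)^T(\xi_{k+2}+\kappa\dot b).\tag{6}$$

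The gradient of $V^{k+1}$ in $w$ vanishes only at $w=-\kappa b$, so (a) follows from the choice of $\kappa$. Property (b) holds for small $\varepsilon$.

To verify (c), let $(z,w)\in\Gamma^{k+1}$. Then $z\in\Gamma^k$ and $w\in P(z)$. Let $I$ be the set of indices with $\phi_i^k(z,w)=0$. By (4),

$$\nabla h_i^T(\hat w-w)\ge\nu\qquad\forall i\in I.\tag{7}$$

Recall that $\dot\phi_i^k$ is affine in $\xi_{k+2}$ with coefficient $\nabla h_i$. There are two cases.

If $w\ne\pi$, convexity gives $(w+\kappa b)^T(\pi-w)<0$, and $\nabla h_i^T(\pi-w)\ge0$ for $i\in I$. Add to $\pi-w$ a small positive multiple of $\hat w-w$. By (7), the resulting vector $v$ satisfies $(w+\kappa b)^Tv<0$, and $\nabla h_i^Tv>0$ for $i\in I$. Thus $\xi_{k+2}=tv$ satisfies (c) for large $t$, whatever the value of $\varepsilon$.

If $w=\pi$, take $\xi_{k+2}=t(\hat w-\pi)$. The vectors $z$, $\pi$ and $\hat w$ are bounded. By (7), a single $t$, independent of $z$ and $\varepsilon$, therefore gives $\dot\phi_i^k>0$ for $i\in I$. By (5) and (6), $\dot V^{k+1}\le-\nu/2+C\varepsilon$, with $C$ independent of $z$ and $\varepsilon$. This is negative for small $\varepsilon$, which completes the induction.

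*Closed-loop behavior.* Use $V^r$ in (2), with $0<\omega<\nu/c$ and $\nu$ from (4) at $k=r$. The program is then strictly feasible on $\Gamma^r$. By (a), (b) and (3), the position of a solution from $\mathcal K$ stays in $Z\cap\mathcal C^+$ as long as $\ell\ge0$. By continuity it stays in $\Gamma$. The state thus remains in the compact set $\Gamma^r$, and the solution continues until $\ell=0$.

The center $q$ is not a descent point, so $q\notin\Gamma$ and

$$0<\min_\Gamma V^1\le V^r(t)\le ce^{-\omega t}.$$

This bounds the arrival time uniformly. By (3), the values $h_i$ at arrival are then bounded below by a positive constant, which gives the required compact set. ∎

**Proposition IV.4** *(Realization of a Cascade):* Let $T\subset\mathcal C^+$ be an open ball, and suppose that a cascade to $T$ of length $N$ covers a component $A$ of $\mathcal C$. Let $\mathcal K$ be a compact set of states with positions in $A^+$. Then at most $N$ guarded modes, switched as in Definition III.1, steer $\mathcal K$ in finite time into a compact set of states with positions in $T$. Along the way, the programs are feasible and the position stays in $\mathcal C^+$.

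*Proof:* For $\theta>0$, let $E_j=\Gamma_j\cap\{V_j\le-\theta,\ \ell_j\ge\theta\}$. Let $E_0$ be the closed ball concentric with $T$ whose radius is smaller by $\theta$. By compactness, for small $\theta$,

$$A\subset\bigcup_{j=0}^NE_j,\qquad \Gamma_j^{\rm out}\subset\bigcup_{i=0}^{j-1}E_i\quad\forall j\in[N].$$

Replace $V_j$ by $V_j+\varepsilon\|x\|^2$, and intersect $\Gamma_j$ with the new zero sublevel set. For small $\varepsilon>0$, this gives a guarded region with a strongly convex function. Its entry set contains $E_j$, and its exit set has not grown.

At the start and at each guard, select the smallest $j$ with $x\in E_j$, and stop if $j=0$. The selected index strictly decreases.

Now design the programs in the order $j=N,\dots,1$. A state at which $j$ is selected belongs to $\mathcal K$ or to the arrival set of a program already designed. These states therefore lie in a compact set with positions in $E_j\cap\mathcal C^+$. Apply Lemma IV.3 to this set, or discard the mode if the set is empty. The same reasoning for $j=0$ gives the final compact set. ∎

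## V. Construction of Cascades

We build cascades by induction on the dimension. Between critical values, one linear function carries the position along a passage of arbitrary shape. Steering is needed only inside finitely many slices.

### A. Lifting from a Slice

Write $\mathcal C_b=\mathcal C\cap\{x_n=b\}$ and view it as a subset of $\mathbb R^{n-1}$. A stiff quadratic term confines the motion to a neighborhood of this slice, at no cost in the number of regions.

**Lemma V.1** *(Lifting of Cascades):* Let $T$ be open in $\mathcal C$. If a cascade in $\mathcal C_b$ to $T\cap\mathcal C_b$ covers a set $Y$, then there is a cascade in $\mathcal C$ to $T$, of the same length, that covers $Y$.

*Proof:* Let $(V_j,\ell_j,\Gamma_j)$ be the given regions, with sets $Z_j$ as in Definition IV.1. Regard $V_j$ and $\ell_j$ as functions on $\mathbb R^n$ that do not depend on $x_n$. Let $O_j$ be the open $\theta$-neighborhood of $\Gamma_j$ in $\mathcal C$. By compactness, we can fix $\theta>0$ so small that, for every $j$:

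- the distance from $\Gamma_j$ to $Z_j\setminus\Gamma_j$ is at least $2\theta$;
- at every point of $O_j$, the function $V_j$ has a descent direction with $v_n=0$;
- $\Gamma_j^{\rm out}$ is contained in the relatively open set
$$G_j=T\cup\bigcup_{i<j}\big(O_i\cap\{V_i<-\theta,\ \ell_i>0\}\big).$$

For $\eta>0$, define

$$Z_j(\eta)=\mathcal C\cap\{V_j+\eta(x_n-b)^2\le0,\ \ell_j\ge0\},\qquad \Gamma_j(\eta)=Z_j(\eta)\cap O_j.$$

As $\eta\to\infty$, the compact sets $Z_j(\eta)$ decrease to $Z_j$. They eventually lie in the open $\theta$-neighborhood of $Z_j$. By the first property, $\Gamma_j(\eta)$ is then open and closed in $Z_j(\eta)$. The compact sets $\Gamma_j(\eta)\cap\{\ell_j=0\}$ decrease to $\Gamma_j^{\rm out}$, so they eventually lie in $G_j$. Fix $\eta_0$ such that both statements hold for all $j$ and all $\eta\ge\eta_0$.

Choose $R\ge\theta$ with $V_j\ge-R$ on $\mathcal C$ for all $j$, and set $\eta_j=\eta_0(R/\theta)^j$. The added term has zero derivative along directions with $v_n=0$. Hence

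$$\big(V_j+\eta_j(x_n-b)^2,\ \ell_j,\ \Gamma_j(\eta_j)\big)$$

is a guarded region in $\mathcal C$, and its entry set contains $\Gamma_j^{\rm in}$.

Let $x\notin T$ be a point of its exit set. Then $x\in G_j$, so for some $i<j$ we have $x\in O_i$, $V_i(x)<-\theta$ and $\ell_i(x)>0$. Moreover, $\eta_j(x_n-b)^2\le R$ implies $\eta_i(x_n-b)^2\le\theta$. Thus $x$ lies in the entry set of the lifted region $i$, and the lifted regions form a cascade. ∎

### B. The Sweep

**Theorem V.2** *(Existence of Short Cascades):* Let $\{h_i\}$ be regular with $\mathcal C$ compact. Let $A$ be a component of $\mathcal C$, and let $T$ be open in $\mathcal C$ with $T\cap A\ne\emptyset$. Then $A$ is covered by a cascade to $T$ of length at most $N_n=4\Lambda^{n^2}-4$.

*Proof:* For $n=0$, the set $A$ is a point of $T$, and the empty cascade suffices. Let $n\ge1$. After a linear change of variables, assume that $e_n$ satisfies Lemma II.2(ii). Let $t_1<\dots<t_s$ be the critical values, with $s\le\Lambda^n$. The extrema of $x_n$ on $A$ are critical values, so $A\subset\{t_1\le x_n\le t_s\}$.

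At a noncritical point of $\mathcal C$, the vector $e_n$ and the active gradients are linearly independent. Such a point is a descent point of both $x_n$ and $-x_n$. At a critical point of $\mathcal C$, the vectors with $\nabla h_i^Tv>0$ for all active $i$ form a nonempty open set, so one of them has $v_n\ne0$. Such a point is a descent point of at least one of $\pm x_n$.

*1. Tubes.* A *tube* is a component of one of the sets $A\cap\{t_k<x_n<t_{k+1}\}$. Near each point of this open slab, $x_n$ and the active $h_i$ are part of a coordinate system. A partition of unity therefore gives a smooth vector field on the slab, with $v_n=1$, tangent to every hypersurface $\{h_i=0\}$. Since $\mathcal C$ is compact, its flow identifies the slices $\mathcal C_b$ for all $b\in(t_k,t_{k+1})$.

Each tube thus meets each of these slices in exactly one component of the slice. The restrictions of the $h_i$ to such a slice form a regular family. By Lemma II.2(iii), there are at most $(s-1)\Lambda^{n-1}$ tubes.

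*2. Crossings.* A *crossing* is a pair $(y,\rho)$ such that the ball $\mathcal B(y,3\rho)$ lies in $A^+$, meets exactly one critical level $\{x_n=t_k\}$, and satisfies $|y_n-t_k|<\rho/2$. The parts of the ball above and below this level lie in two tubes, which we call adjacent.

The adjacency graph is connected. Indeed, every tube meets the connected open set $A^+$. Any two tubes are therefore joined by a polygonal path in $A^+$ with no vertex on a critical level. Each of its finitely many intersections with a critical level is the center of a crossing.

The set $T\cap A^+$ is open and nonempty, so $T$ meets some tube. Take a spanning tree rooted at that tube, and fix one crossing for each of its edges.

Let $Q$ be a tube other than the root, and let $(y,\rho)$ be the crossing to its parent. Set $\sigma=1$ if the parent lies above $Q$, and $\sigma=-1$ otherwise. Define the *crossing region* of $Q$ by

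$$V=\|x-y-\sigma\rho e_n\|^2-4\rho^2,\qquad \ell=\rho/2-\sigma(x_n-y_n),\qquad \Gamma=Z.$$

This is a guarded region, because $\Gamma\subset\mathcal B(y,3\rho)$ has no active constraints and excludes the center of $V$. Its exit set lies in the parent, at the level $y_n+\sigma\rho/2$. Its entry set, denoted $T_Q$, meets $Q$ at the level $b_Q=y_n-\sigma\rho/2$.

For the root, let $T_Q=T$, and let $b_Q$ be a level at which $T$ meets it.

*3. Covering the tubes.* Choose numbers

$$m_0<t_1<m_1<\dots<t_s<m_s.$$

For each $k\in[s-1]$, choose $[\alpha_k,\beta_k]\subset(t_k,t_{k+1})$ whose interior contains $m_k$ and all the levels $b_Q$ and crossing exit levels that lie in $(t_k,t_{k+1})$.

Process the tubes so that parents precede their children. For a tube $Q$ over $(t_k,t_{k+1})$, append the following to the list:

- its crossing region, unless $Q$ is the root;
- a cascade to $T_Q$ of length at most $N_{n-1}$ that covers $Y_Q=Q\cap\{x_n=b_Q\}$, which exists by the induction hypothesis and Lemma V.1;
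- the two regions
$$\big(x_n-\beta_k,\ x_n-b_Q,\ Q\cap\{b_Q\le x_n\le\beta_k\}\big),$$
$$\big(\alpha_k-x_n,\ b_Q-x_n,\ Q\cap\{\alpha_k\le x_n\le b_Q\}\big).$$

The last two are guarded regions because they contain no critical point, and both have exit set $Y_Q$. Once $Q$ has been processed, the set $Q\cap\{\alpha_k<x_n<\beta_k\}$ is covered. It contains the exit sets of the crossing regions of the children of $Q$. The list therefore remains a cascade to $T$.

After all tubes have been processed, every slice $A\cap\{x_n=m_k\}$ is covered. The slices for $k=0$ and $k=s$ are empty.

*4. Covering the rest.* For $k\in[s]$, the set $\Gamma=A\cap\{m_{k-1}\le x_n\le m_k\}$ contains at most one critical point. Hence at least one of

$$(x_n-m_k,\ x_n-m_{k-1},\ \Gamma),\qquad (m_{k-1}-x_n,\ m_k-x_n,\ \Gamma)$$

is a guarded region, and its exit set is already covered. Appending these $s$ regions covers $A$.

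*5. Count.* Put $\beta=\Lambda^{n-1}\ge1$ and $X=N_{n-1}+4\ge4$. Each tube contributes at most $X-1$ regions, and the root at most $X-2$. The length $N$ of the cascade therefore satisfies

$$N+4\le(s-1)\beta(X-1)+s+3\le s\beta X.$$

The last inequality holds because $s\beta X-(s-1)\beta(X-1)=\beta(s+X-1)\ge s+3$. Finally,

$$s\beta X\le\Lambda^n\cdot\Lambda^{n-1}\cdot4\Lambda^{(n-1)^2}=4\Lambda^{n^2}.\qquad∎$$

## VI. Analysis of the Planner

We return to the general free space of Section III.

**Theorem VI.1** *(Completeness with a Bounded Number of Programs):* Consider (1) with any order $r\ge1$. Let $\mathcal K$ be a compact set of states whose positions lie in the component of $\mathcal F$ containing $x_{\rm goal}$. Then the problem is solved from $\mathcal K$ by a switched CLF-CBF controller with at most

$$2^{n+2}(Md^2)^{n(n+2)}$$

modes. If every $I_l$ is a singleton, $4(Md^2)^{n^2}$ modes suffice. In both cases the margins can be taken arbitrarily small.

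*Proof:* Using finitely many closed balls and paths, choose a compact connected set $S\subset\mathcal F$ that contains $x_{\rm goal}$ and the positions of $\mathcal K$. Let $\delta>0$ satisfy $\max_{i\in I_l}h_i\ge\delta$ on $S$ for all $l$. By Lemma II.2(i), there is an arbitrarily small $\mu\in(0,\delta)^M$ for which the polynomials $g_i=h_i-\mu_i$ form a regular family.

For $x\in S$, the set $J=\{i:g_i(x)>0\}$ meets every $I_l$. Hence

$$\mathcal C_J=\{g_i\ge0\ \ \forall i\in J\}$$

is a compact subset of $\mathcal F$ defined by a regular family. A *cell* consists of such a set $J$ and a component $A$ of $\mathcal C_J$ for which $A^+$ meets $S$. By Lemma II.2(iii) and (iv), there are at most $2^n\Lambda^{2n}$ cells.

The open sets $A^+$ cover the connected set $S$, so their intersection graph is connected. Take a spanning tree rooted at a cell with $x_{\rm goal}\in A^+$. For the root, let $T_A\subset A^+$ be an open ball with center $x_{\rm goal}$ and radius $\rho$. For any other cell $A$, with parent $A'$, let $T_A$ be an open ball in $A^+\cap(A')^+$. Theorem V.2 gives a cascade to $T_A$ that covers $A$.

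Write the set of positions of $\mathcal K$ as a union of compact sets, one inside each $A^+$. Assign each initial state to the first of these sets that contains its position. Now process the cells so that children precede their parents. The states assigned to $A$, together with those arriving from its children, lie in a compact set with positions in $A^+$. Proposition IV.4 steers them within $\mathcal F$ to a compact set of states with positions in $T_A$. Number the modes so that those of a parent have smaller indices than those of its children.

It remains to define mode $0$. Let $\mathcal K_0$ be the compact arrival set of the root. Starting from $V^1=\|x-x_{\rm goal}\|^2$, set

$$V^{k+1}=V^k+\varepsilon_k\|\xi_{k+1}+\kappa_k\nabla_{\xi_k}V^k\|^2.$$

As in Lemma IV.3, successive choices of large $\kappa_k$ and small $\varepsilon_k$ make $V^r\ge V^1$ a quadratic CLF with $V^r<\rho^2$ on $\mathcal K_0$.

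Use (2) with this CLF, a small $\omega$, and no barriers. The program is feasible everywhere, and strictly so away from the goal state. Its minimizer is positively homogeneous of degree one about that state, and hence is continuous everywhere. By (3), the state converges to the goal and the position stays in the ball of the root.

The number of modes is at most

$$2^n\Lambda^{2n}(4\Lambda^{n^2}-4)+1\le2^{n+2}\Lambda^{n(n+2)}.$$

If every $I_l$ is a singleton, use only $J=\bigcup_lI_l$ and the component of $\mathcal C_J$ that contains $S$. ∎

For single integrators, the construction can be carried out in singly exponential time. In the next result, the safety margin $\delta$ enters the running time only through its bit size.

**Proposition VI.2** *(Computational Complexity):* Let $r=1$, let the $h_i$ have integer coefficients, and let $x_{\rm goal}$ and $\delta>0$ be rational. Suppose that $x_{\rm goal}$ belongs to the set $\{\max_{i\in I_l}h_i\ge\delta\ \forall l\}$, and let $\mathcal K$ be its component in that set. If the input has length $\tau$, a controller as in Theorem VI.1 can be computed in $\tau^{O(1)}(2Md)^{n^{O(1)}}$ bit operations. Its programs and guards are rational, and its selection rules are semialgebraic.

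*Proof:* Let $B$ denote quantities of the form $(2Md)^{n^{O(1)}}$. We use the following results of [15, Chapters 13, 14 and 16]. Consider a formula of length at most $B$ in $O(n)$ variables, whose polynomials have degree at most $B$ and coefficients of bit size $\tau'$. In time $B\tau'^{O(1)}$ one can list the realizable sign conditions, eliminate a bounded number of quantifier blocks, and describe the components of the resulting set. The output has length and degrees at most $B$, and coefficients of bit size at most $B\tau'$.

If the set has nonempty interior, one can also find a rational point in it within the same bounds. To do so, project its interior to one coordinate, choose a rational value by univariate root isolation, substitute, and repeat.

Take $S=\mathcal K$ and choose the margins successively. To preserve regularity, $\mu_i$ must avoid the critical values of $h_i$ on the manifolds defined by at most $n$ of the preceding $g_j$. These values form a finite set by the semialgebraic Sard theorem, and there are at most $B$ of them by quantifier elimination. Hence all margins can be taken from one uniform grid of $B+1$ points in $(0,\delta)$. The cells and their intersection graph are then computed from sign conditions and components.

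Every remaining parameter is chosen from a set with nonempty interior, defined by a formula of the above type:

- the balls $T_A$;
- in each call of Theorem V.2, the direction $e$, the crossings, and the levels $b_Q$, $m_k$, $\alpha_k$, $\beta_k$;
- in each call of Lemma V.1, the numbers $\theta$, $\eta_0$ and $R$;
- the numbers $\theta$ and $\varepsilon$ of Proposition IV.4, and the gains $a_1$ and $\omega$.

The gains of a mode depend only on its own region, because for $r=1$ Lemma IV.3 requires only strict feasibility on $\Gamma$.

There are at most $B$ recursive calls. The call for a tube depends on $T_Q$ and $b_Q$, and not on the cascades of other tubes. Thus every chain of dependent choices has length $O(n)$. Each choice multiplies bit sizes by at most $B$, and so does forming the powers $\eta_j$.

Degrees do not accumulate. Every set $Z$ is defined by restrictions of the $g_i$, one quadratic and one affine function, and earlier descriptions serve only to choose parameters and select components of $Z$. All bit sizes are therefore at most $\tau B^{O(n)}$, which gives the stated running time. ∎

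**Remark VI.3** *(Other Dynamics and Input Bounds):* Theorem VI.1 applies to $x^{(r)}=f(z_r)+g(z_r)v$, with $f$ and $g$ continuous and $g$ of full row rank, through the feedback $v=g^\dagger(u-f)$. This includes fully actuated mechanical systems in global coordinates.

For (1) with initial states at rest, any positive bound on $\|u\|$ can also be met. Replace $\xi_k$ by $\lambda^{1-k}\xi_k$ in each CLF, and multiply all $a_k$ and $\omega$ by $\lambda>0$. Solutions $x(t)$ become $x(\lambda t)$. The inputs, which are uniformly bounded along solutions, are multiplied by $\lambda^r$. •

## VII. Lower Bounds

Throughout this section, $r=1$.

### A. Paths Certified on Sublevel Sets

A *sublevel path of degree $D$* consists of points $w_1,\dots,w_N\in\mathcal C$ and polynomials $V_1,\dots,V_{N-1}$ of degree at most $D$, where $V_j$ is positive definite with respect to $w_{j+1}$. Let $\Gamma_j$ be the component of $w_j$ in $\mathcal C\cap\{V_j\le V_j(w_j)\}$. We require that, at each $x\in\Gamma_j\setminus\{w_{j+1}\}$, some $u$ satisfies $\nabla V_j^Tu<0$, and $\nabla h_i^Tu\ge0$ for all active $i$.

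Every compatible path in the sense of [1, Definition V.1], with polynomial CLFs of degree at most $D$, is a sublevel path. Our requirement is weaker, since it concerns only one component of the sublevel set.

For $D\ge2$ and $0<\delta\le1$, define in $\mathbb R^3$

$$H(x)=\big(x_2-x_1^{D+1}\big)^2+\big(x_3-x_1^{(D+1)^2}\big)^2,\qquad \mathcal C=\{x_1^2\le1,\ \delta^2\le H\le4\delta^2\}.$$

This is a thin curved pipe with a wire along its axis, and its defining family is regular. After adding a large ball as the workspace, Theorem VI.1 applies with a bound independent of $\delta$.

**Theorem VII.1** *(Sublevel Paths are Unboundedly Long):* There is $c_D>0$, independent of $\delta$, such that every sublevel path of degree $D$ in $\mathcal C$ from $\{x_1=-1/2\}$ to $\{x_1=1/2\}$ has at least $c_D\,\delta^{-1/E}$ waypoints, where $E=D(D+1)^2$.

*Proof:* Fix $j$. By regularity, every point of $\Gamma_j\setminus\{w_{j+1}\}$ is a descent point of $V_j$. A minimizer of $V_j$ on $\Gamma_j$ is not a descent point, so $w_{j+1}\in\Gamma_j$.

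We claim that no loop in $\Gamma_j$ winds around the wire. Given $\varepsilon>0$, use a partition of unity to glue descent directions on $\Gamma_j\cap\{V_j\ge\varepsilon/2\}$. Multiply the resulting field by a nonnegative smooth function of $V_j$ that is zero below $\varepsilon/2$ and one above $\varepsilon$. The flow preserves $\Gamma_j$ and carries it into $\{V_j\le\varepsilon\}$ in finite time. For small $\varepsilon$, every loop is thus deformed into a ball around $w_{j+1}$ that misses the axis $\{H=0\}$. This proves the claim.

In particular, $\Gamma_j$ contains none of the annuli $\mathcal C\cap\{x_1=t\}$. Let $I$ be the interval between the first coordinates of $w_j$ and $w_{j+1}$. For $t\in I$, the connected set $\Gamma_j$ meets the annulus at $t$. If $V_j\le V_j(w_j)$ held on that whole annulus, the annulus would lie in $\Gamma_j$. Hence $P=V_j-V_j(w_j)$ has a zero on it.

Scale $P$ so that its largest coefficient has absolute value one, and set

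$$p(t)=P\big(t,\ t^{D+1},\ t^{(D+1)^2}\big).$$

Each annulus lies within $2\delta$ of its center, so $|p|\le C\delta$ on $I$. Distinct monomials of $P$ give distinct powers of $t$. Thus $p$ has degree at most $E$ and a coefficient of absolute value one.

If $|I|>0$, Lagrange interpolation at $E+1$ equally spaced points of $I$ gives $1\le C'\delta|I|^{-E}$. The constants $C$ and $C'$ depend only on $D$. Each step therefore changes $x_1$ by at most $(C'\delta)^{1/E}$, and the result follows. ∎

The proof is unchanged if the barriers are tightened by small margins, since the cross-sections remain annuli.

### B. Dependence on the Dimension

**Theorem VII.2** *(Exponentially Many Modes are Necessary):* Let $m\ge2$ and $k\ge1$ be integers, $n=2m$, and $d=78k+6$. There is a free space in $\mathbb R^n$, defined by one polynomial of degree at most $d$, with two points in the same component such that every switched CLF-CBF controller steering one to the other has at least $k^{m-1}/(9m^2)$ modes.

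*Proof:* Let $p=13k+1$ and $a_j=p^{j-1}k^{m-j}$ for $j\in[m]$. In coordinates $(x_j,y_j)_{j\in[m]}$, set $\zeta_j=x_j+\mathrm i(y_j-x_j^3)$ and

$$G=\sum_{j=1}^m\big(|\zeta_j|^2-1\big)^2+\sum_{j=1}^{m-1}\big|\zeta_j^p-\zeta_{j+1}^k\big|^2.$$

This is a proper polynomial of degree at most $6p=d$. The integer matrix of the relations $\zeta_j^p=\zeta_{j+1}^k$ has maximal minors $\pm a_j$, whose greatest common divisor is one. By the Smith normal form, $\{G=0\}$ is therefore a single embedded closed curve $\gamma(\theta)$, given by $\zeta_j=e^{\mathrm ia_j\theta}$. Take $\mathcal F=\{G<\delta\}$, with start $\gamma(\pi)$ and goal $\gamma(0)$.

*Quadratics oscillate along $\gamma$.* Let $V$ be a nonconstant polynomial of degree at most two. Substituting $x_j=\cos\varphi_j$ and $y_j=\sin\varphi_j+\cos^3\varphi_j$ gives a trigonometric polynomial $\sum_vc_ve^{\mathrm iv^T\varphi}$.

This polynomial is nonconstant. Indeed, the functions $1,x_j,x_j^2,y_j,x_jy_j,y_j^2$ have the distinct trigonometric degrees $0,1,2,3,4,6$. They are linearly independent, and so are their products over different $j$.

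A nonzero $v$ that occurs has either one nonzero entry, of size at most $6$, or two, of size at most $3$. Up to sign there are at most $6m+9m(m-1)\le9m^2$ such vectors. Since $a_{j+1}\ge13a_j$, every nonzero integer vector with entries of size at most $12$ satisfies $|v^Ta|\ge a_1$. No terms therefore cancel when we set $\varphi=a\theta$. It follows that $f=(V\circ\gamma)'$ is a nonzero trigonometric polynomial without constant term. It has at most $9m^2$ positive frequencies, each at least $a_1$.

We now use a known argument for gaps between zeros, cf. [20]. The operator $f\mapsto f+f(\cdot+\pi/\lambda)$ removes the frequency $\lambda$. Applying it once for each frequency shows that a sum of translates of $f$, with shifts in $[0,9\pi m^2/a_1]$, vanishes identically. If $f$ did not change sign on an interval longer than $9\pi m^2/a_1$, it would vanish on a subinterval, and hence everywhere. Thus $V\circ\gamma$ is not monotone on any such interval.

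*Passage to the limit.* Suppose that, for a sequence $\delta\to0$, there are controllers with $N<a_1/(9m^2)$ modes. We may assume $N$ is constant. For small $\delta$, the set $\mathcal F$ lies in a tubular neighborhood of $\gamma$, and projection onto $\gamma$ assigns a continuous angle to a closed-loop trajectory. Include the limit point in the trajectory. The angle changes by at least $\pi$ in total, so it changes by at least $\pi/N$ during some mode.

Remove the constant term from the CLF of that mode and normalize its other coefficients. Along a subsequence, these polynomials converge to a nonconstant $V$. The corresponding oriented intervals of angles, cut to length $\pi/N$, also converge modulo $2\pi$.

The CLF is nonincreasing along the trajectory. Evaluating it at the first passage through each angle and taking the limit shows that $V\circ\gamma$ is monotone on an interval of length $\pi/N>9\pi m^2/a_1$. This is a contradiction. Since $a_1=k^{m-1}$, every sufficiently small $\delta$ proves the theorem. ∎

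## VIII. Conclusions

We have shown that switching among CLF-CBF programs with quadratic CLFs is a complete planning method for integrator chains in bounded open semialgebraic free spaces. The number of programs is bounded in terms of the dimension and the number and degree of the polynomials alone. The result relies on certifying each program only up to a guard. Already for single integrators, certificates on sublevel sets of bounded-degree CLFs admit no such bound.

Several questions remain open. For single integrators, the exponent of $d$ in the optimal number of programs lies between order $n$ and order $n^2$. Our CLFs can be highly anisotropic, and we have not treated plans restricted to squared Euclidean distances. We give no clearance-independent bound on the gains or the execution time, and no bound on the computation time when $r\ge2$. It would also be useful to combine guarded regions with sampling, so as to avoid the global algebraic computations used here.
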